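# A Choice–Memory Law for Auditing Uncooperative Social Media Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical audits of algorithmic filtering compare a user's feed with a reference feed, assuming that the platform generates contents independently or from a Markov chain. A platform that wants to pass the audit has no reason to behave this way. We consider platforms that know the audit and run an arbitrary program, limited by only two resources: they examine $\kappa$ candidates per displayed content, and they keep $s$ bits of memory. We determine how long a feed over $n$ contents must be to certify that a user's belief was deflected by at most $\varepsilon$ per content. Let $r=\min\{\kappa s,n\}$. If the platform filters a known reference, the optimal length is $\Theta((\sqrt n+r)/\varepsilon^2)$. If the reference is only sampled and the candidates have an arbitrary law, it is $\tilde\Theta(n^{2/3}r^{1/3}/\varepsilon^{4/3}+\sqrt{nr}/\varepsilon^2)$. The audits run online and extend to Markovian references. The main tool is a new inequality that bounds how much of its own sampling noise a process with limited memory can cancel.

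## 1 Introduction

A social media platform decides which contents its users see, and so influences what they believe. Huleihel and Refael [HR22] proposed to regulate this influence by a statistical audit, in which the filtered feed is tested for closeness to a reference feed. The approach is attractive because testing is cheaper than learning. A distribution over $n$ contents can be tested with about $n^{1/2}$ or $n^{2/3}$ samples, whereas learning it takes $n$. No user sees more than a small part of the catalogue, so this saving is essential.

The saving rests on an assumption about the party under audit. In [HR22] the filtered feed is a homogeneous Markov chain within each batch. That model is offered as a first step towards handling uncooperative platforms, and the general history-dependent problem is set aside as intractable.

The assumption matters. Sublinear testers count repetitions: a feed that favors half of the catalogue repeats itself too often. A platform that remembers what it has shown can suppress the surplus repetitions and keep the bias. This leads to the question studied here: *which platforms can be audited when they actively evade the audit, and how long a feed does it take?*

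### 1.1 Related Work

Audits of algorithmic filtering were developed for i.i.d. feeds in [CS21, CMS23] and for Markovian feeds in [HR22]. The gaming of safety metrics by platforms is studied in [BD26].

With i.i.d. samples, testing against a known distribution takes $\Theta(\sqrt n/\varepsilon^2)$ samples [Pan08, DK16]. Testing against a sampled one takes $\Theta(n^{2/3}/\varepsilon^{4/3}+\sqrt n/\varepsilon^2)$ [CDVV14]. Garg, Pabbaraju, Shiragur and Valiant [GPSV23] observed that sublinear testing is impossible when every sample may have its own law. They recover it when several independent samples from each law are available, which cannot be expected from an uncooperative platform. Memory limits in testing are usually placed on the tester [DGKR19, MP26]. Here they are placed on the source, as for the small-space sources of [KRVZ11].

The closest work technically is by Alon, Gurel-Gurevich and Lubetzky [AGL10]; see also [BM12]. They allocate balls to $n$ bins with $\kappa$ choices and $s$ bits, and they discovered that the product $\kappa s$ governs the problem. In particular, $T\ge500\kappa s$ balls create at least $T^2/(9n)$ collisions in expectation. We use their relaxation of the notion of choice and their union bound over memory states (Lemma 7).

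An audit, however, must resolve the number of collisions to within a factor $1+\varepsilon^2$. Applied step by step, the union bound leaves an error of order $T^{3/2}\sqrt{\kappa s}/n$. This falls below the signal $\varepsilon^2T^2/n$ only when $T\gtrsim\kappa s/\varepsilon^4$.

### 1.2 Main Contributions

#### 1.2.1 Conceptual Contributions

**Auditing without a generative model.** We replace the statistical assumption on the platform by two resource bounds. No independence, stationarity or mixing is assumed, and the guarantee concerns the user's realized belief.

**The price of evasion.** We find the optimal feed length, up to constants in Theorem 4 and up to logarithms in Theorem 5. For a filter of a known reference, evasion costs the auditor nothing while $\kappa s\le\sqrt n$. For small fixed $\varepsilon$, such a filter has a sublinear audit if and only if $\kappa s=o(n)$. For general platforms and a sampled reference, the cost grows polynomially in $\kappa s$ from the start.

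#### 1.2.2 Technical Contributions

Lemma 3 bounds the correlation between a platform's choices and its past sampling noise, with no logarithmic loss. Its proof combines a convexity argument with an averaged Hsu–Robbins inequality for martingales (Lemma 10). A backward induction over memory states turns it into a guarantee that holds with high probability (Lemma 9).

The lower bounds come from two explicit attacks. Averaged over its secret key, the first one produces a feed with exactly the reference law.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, $e_x$ for the indicator vector of $x$, and $\|\cdot\|$ for the Euclidean norm. Squares of vectors are taken coordinatewise. The letters $c,C$ denote positive absolute constants that may change between lines. Logarithms are natural unless a base is shown.

We use Freedman's inequality [Fre75] in the following form. If a martingale starts at $0$, has increments bounded by $B$ and has predictable variation at most $V$, then its maximal modulus exceeds $C(\sqrt{Vx}+Bx)$ with probability at most $2e^{-x}$.

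## 2 Framework: Setup and Goal

### 2.1 The setup

A user is shown contents $X_1,\dots,X_T\in[n]$, where $n\ge2$. The reference feed is i.i.d. with law $p$. Markovian references are treated in Subsection 3.3.

**Definition 1 (Platform).** A platform with $s$ bits of memory is a process $(X_t,H_t)$ with natural filtration $(\mathcal F_t)$, such that:

- $H_t$ takes values in a set of size at most $2^s$, and $H_0$ is fixed;
- the law of $(X_t,H_t)$ given $\mathcal F_{t-1}$ depends only on $t$ and $H_{t-1}$.

Let $q_t$ be the law of $X_t$ given $\mathcal F_{t-1}$. We speak of a *$(\kappa,s)$-platform* if there is a distribution $\nu$ such that $q_t\le\kappa\nu$ coordinatewise, at all times and in all memory states. We speak of a *$(\kappa,s)$-filter* if this holds with $\nu=p$.

The condition $q_t\le\kappa\nu$ describes a platform that examines, on average, at most $\kappa$ independent candidates drawn from $\nu$ and shows one of them. It is necessary by Wald's identity and sufficient by rejection sampling. The case $\kappa=1$ is an i.i.d. feed with an arbitrary law.

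The transition rules are unrestricted. They may depend on time, on $p$, on the user and on the audit's code. A secret key of any length costs no memory, since one can condition on it. The platform does not see the auditor's coins or reference samples.

Throughout we assume $s\ge\log_2(nT)$, which is enough to store one content and a time stamp. We put
$$r\triangleq\min\{\kappa s,n\}.$$

### 2.2 Auditor's goal

Consider a Bayesian user who weighs two hypotheses and treats contents as independent evidence. Each content $x$ adds a log-likelihood ratio $\ell(x)$ to the user's log-odds. For $\ell:[n]\to[-1,1]$, define the *belief deflection*
$$D_t(\ell)\triangleq\sum_{k\le t}\big(\ell(X_k)-\langle p,\ell\rangle\big).$$
The platform may know $\ell$. The auditor does not.

**Problem 1 (Auditor testing).** Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. An $(\varepsilon,\delta)$-audit for a class of platforms outputs YES or NO and satisfies two requirements.

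1. *Completeness.* A feed that is i.i.d. with law $p$ receives YES with probability at least $1-\delta$.
2. *Soundness.* For every platform in the class and every $\ell:[n]\to[-1,1]$,
$$\mathbb P\big(\text{YES and }|D_T(\ell)|>\varepsilon T\big)\le\delta .$$

With a *known reference* the auditor is given $p$. With a *sampled reference* it is given $2T$ independent samples from $p$, and both requirements must hold for every $p$.

Our audits read the feed online and satisfy the stronger property
$$\mathbb P\big(\exists t\le T:\ \text{NO was not returned by time }t,\ \ |D_t(\ell)|>\varepsilon T\big)\le\delta. \tag{1}$$
To protect $\mathsf U$ users at once, replace $\delta$ by $\delta/\mathsf U$.

### 2.3 Auxiliary definitions and lemmas

The platform's sampling noise is the martingale $M_t=\sum_{k\le t}\xi_k$, where $\xi_k=e_{X_k}-q_k$.

**Definition 2 (Light contents).** Let $v\ge2^{-s}$. A set $\mathcal L$ of contents is *$v$-light* if $q_t(x)\le v$ for every $x\in\mathcal L$, at all times and in all memory states. We write $\Gamma\triangleq Tvs$. Vectors indexed by $\mathcal L$ are extended by zero.

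**Lemma 3 (Choice–memory inequality).** *Let $\mathcal L$ be $v$-light. Let $a_t\in[-v,v]^{\mathcal L}$ be a function of $(t,H_{t-1})$, and suppose that*
$$\mathbb E\Big[\big\|\textstyle\sum_{t<k\le T}a_k\big\|^2\,\Big|\,\mathcal F_t\Big]\le R\qquad\text{for all }0\le t\le T.$$
*Then, with probability at least $0.95$,*
$$\max_{t\le T}\Big|\sum_{k\le t}\langle a_k,M_{k-1}\rangle\Big|\le C\big(\sqrt{R\Gamma}+\Gamma\big).$$

With $a_k=q_k-p$, the sum measures the repetitions that the platform creates or avoids by reacting to its past. A drift of squared norm $R$ produces about $R/2$ surplus repetitions, so it can be hidden only if $R=O(\Gamma)$.

## 3 Main Results

All our audits use the following routine. It splits contents as in [DK16] and then scans a two-sample collision statistic over all time intervals. Put $u=\lceil\log(4/\delta)\rceil$ and $\Lambda=\log(2nT/\delta)$.

> **Algorithm 1: Scanning auditor**
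>
> **Input:** the feed $(X_t)$, a reference feed $(Y_t)$, integers $\omega_x\ge1$ with $\sum_x\omega_x\le2n$, and $b>0$.
>
> 1. Set $\tau\leftarrow48u(T\sqrt b+u)$ and $\tau_\infty\leftarrow C(\sqrt{Tb\Lambda}+\Lambda)$.
> 2. For $t=1,\dots,T$:
>    - Attach independent uniform tags from $[\omega_{X_t}]$ and $[\omega_{Y_t}]$ to $X_t$ and $Y_t$.
>    - Over tagged contents, set $z_t\leftarrow e_{X_t}-e_{Y_t}$ and $Z_t\leftarrow\sum_{k\le t}z_k$.
>    - For each $0\le j<t$, set $S_{j,t}\leftarrow\sum_{j<i<k\le t}\langle z_i,z_k\rangle$.
>    - If $\max_jS_{j,t}>\tau$ or $\|Z_t\|_\infty>\tau_\infty$, return NO.
> 3. Return YES.

Algorithm 1 does not use $\kappa$ or $s$. When $\kappa s>n$ we replace it by the *histogram test*, which uses no tags and returns NO as soon as $\|Z_t\|_1>\varepsilon T/2$.

### 3.1 Auditing a filter of a known reference

Here the auditor simulates $(Y_t)$ and takes $\omega_x=1+\lfloor np(x)\rfloor$ and $b=1/n$.

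**Theorem 4 (Sample complexity).** *Consider $(\kappa,s)$-filters of a known reference.*

*(a) For every $p$, the procedure above is an $(\varepsilon,\delta)$-audit satisfying (1), provided that*
$$T\ge C\log^4(2/\delta)\,\frac{\sqrt n+r}{\varepsilon^2}.$$

*(b) If $\kappa\ge2$, $\varepsilon\le c$ and $T\le c(\sqrt n+r)/\varepsilon^2$, then there is a $p$ for which no $(\varepsilon,1/10)$-audit exists.*

### 3.2 Auditing a general platform against a sampled reference

Now both $p$ and $\nu$ are unknown. Let $m_0=\min\{n,T\}$ and $b=16\Lambda/m_0$. The auditor sets $\omega_x$ to one plus the number of occurrences of $x$ among $m_0$ reference samples, and uses $T$ further samples as $(Y_t)$. Define
$$T^\star\triangleq\frac{n^{2/3}r^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{nr}}{\varepsilon^2}.$$

**Theorem 5 (Sample complexity).** *Consider $(\kappa,s)$-platforms and a sampled reference.*

*(a) If $T\ge C\Lambda^4T^\star$, the procedure above is an $(\varepsilon,\delta)$-audit satisfying (1).*

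*(b) If $\kappa\ge2$, $\varepsilon\le c$, $\delta=1/10$ and $T\le c\Lambda^{-7}T^\star$, then no $(\varepsilon,\delta)$-audit exists.*

Up to constants, $T^\star$ is also the sample complexity of i.i.d. closeness testing with error probability $e^{-r}$ [DGKPP21]. An evasive platform therefore costs the auditor about as much as a demand for exponentially high confidence.

### 3.3 Markovian reference feeds

Let the reference be an unknown irreducible chain $\mathsf P$, as in [HR22]. Assume that $H_t$ determines $X_t$, and that $q_t\le\kappa\,\mathsf Q(X_{t-1},\cdot)$ for some unknown stochastic matrix $\mathsf Q$. For $\kappa=1$ this is the Markov model of [HR22].

Let $m\le T$ be a horizon for which Theorem 5(a) applies with parameters $(\kappa+1,2s)$ and error $\delta/(nT)$. A value $m=\tilde O(T^\star)$ suffices. Following [DDG18, CDL21, HR22], the auditor observes the reference chain until it has recorded $2m$ successors of every state.

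For each state $i$, it cuts the successors of $i$ in the filtered feed into blocks of length $m$. It audits each block online against the reference successors of $i$, and returns NO if any block does.

**Theorem 6 (Markovian references).** *A feed generated by $\mathsf P$ receives YES with probability at least $1-\delta$. For every platform as above and every $\ell:[n]^2\to[-1,1]$, with probability at least $1-\delta$, either the output is NO or*
$$\Big|\sum_{t\le T:\,X_{t-1}=i}\Big(\ell(i,X_t)-\sum_y\mathsf P(i,y)\ell(i,y)\Big)\Big|\le\varepsilon(T_i+m)\qquad\text{for all }i,$$
*where $T_i$ is the number of terms in the sum.*

For a Markov platform and $\ell=\operatorname{sign}(\mathsf Q-\mathsf P)$, each term has conditional mean $\|\mathsf Q(i,\cdot)-\mathsf P(i,\cdot)\|_1$. This is the row distance audited in [HR22].

## 4 Proofs

We first dispose of the case $\kappa s>n$ in Theorems 4(a) and 5(a). Both hypotheses then give $T\ge C(n+u)/\varepsilon^2$.

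For an honest feed, Doob's inequality gives $\mathbb E\max_t\|Z_t\|_1\le2\sqrt{2nT}$, and completeness follows from the bounded differences inequality. For any feed,
$$D_t(\ell)=\langle\ell,Z_t\rangle+\sum_{k\le t}(\ell(Y_k)-\langle p,\ell\rangle),$$
so (1) follows from Azuma's inequality. In the upper bounds below we may therefore assume $r=\kappa s\le n$.

### 4.1 Proof of Theorem 4

#### 4.1.1 Auxiliary Results

Tagging turns a platform into one with the same memory on at most $2n$ contents. It divides $p(x)$, $\nu(x)$ and $q_t(x)$ by $\omega_x$, and it leaves $D_t(\ell)$ unchanged. In the upper bounds, all notation refers to tagged contents.

**Lemma 7.** *Let $I$ be any random variable with at most $N$ values. For each value $i$ and each $j\le t$, let $w_{j,i}$ be an $\mathcal F_{j-1}$-measurable function from contents to $[0,1]$. Then*
$$\mathbb E\sum_{j\le t}w_{j,I}(X_j)\le2\,\mathbb E\sum_{j\le t}\langle q_j,w_{j,I}\rangle+\log N.$$

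*Proof.* Let $F_i=\sum_j(w_{j,i}(X_j)-2\langle q_j,w_{j,i}\rangle)$. Since $e^w\le1+2w$ on $[0,1]$, we have $\mathbb Ee^{F_i}\le1$. By Jensen's inequality, $\mathbb EF_I\le\log\sum_i\mathbb Ee^{F_i}\le\log N$. ∎

**Lemma 8 (False alarms).** *If $\|p\|_\infty\le b$ and the feed is i.i.d. with law $p$, then Algorithm 1 returns NO with probability at most $\delta/2$.*

*Proof.* Freedman's inequality and a union bound over contents show that $\tau_\infty$ is exceeded with probability at most $\delta/4$.

Let $G$ be the number of equal pairs among the $2T$ samples. Expand $G^u$ over sequences of $u$ pairs, viewed as edges. An edge that joins two components of the earlier edges has at most $2T^2$ choices and multiplies the probability by at most $b$. Any other edge has at most $2u^2$ choices. Hence $\mathbb EG^u\le(2T^2b+2u^2)^u$.

The $z_t$ are independent and symmetric, and $\sum_{i<k}\langle z_i,z_k\rangle^2\le4G$. By Bonami's inequality [Bon70], the $L^{2u}$ norm of a quadratic form in random signs is at most $2u-1$ times its $L^2$ norm. Therefore
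$$\|S_{0,T}\|_{L^{2u}}\le6u(T\sqrt b+u).$$

Now $\max_j|S_{j,t}|$ is a submartingale in $t$, and $S_{j,T}$ is a martingale as $j$ decreases. Two applications of Doob's inequality give $\|\max_{j,t}|S_{j,t}|\|_{L^{2u}}\le\tau/2$. So $\tau$ is exceeded with probability at most $4^{-u}\le\delta/4$. ∎

**Lemma 9 (Drift is detected).** *Let $\|p\|_\infty\le b\le v$ and let $\mathcal L$ be $v$-light. Let $A_t=\sum_{k\le t}(q_k-p)$ and $S^{\mathcal L}_{j,t}$ be computed on the coordinates in $\mathcal L$. For $\theta\ge0$ put*
$$\rho^2=C_0(\theta+\Gamma+T\sqrt b+1),$$
*where $C_0$ is a large absolute constant. Then, for every integer $J\ge1$,*
$$\mathbb P\big(\exists t\le T:\ \|A_t\|>3J\rho\ \text{ and }\ S^{\mathcal L}_{j,k}\le\theta\text{ for all }j<k\le t\big)\le(7/8)^J.$$

*Proof.* All vectors are restricted to $\mathcal L$. Put $a_k=q_k-p$, so that $\|a_k\|_\infty\le v$ and $\|a_k\|^2\le2v\le\rho^2$. Let
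$$\sigma_j=\min\{t\in(j,T]:\|A_t-A_j\|\ge\rho\},\qquad\min\emptyset=\infty .$$
Then $\|A_t-A_j\|\le2\rho$ for $j\le t\le\sigma_j\wedge T$. Write $\mathbb P_{j,h}$ for the law of the process started at time $j$ in memory state $h$.

*Step 1: a lower bound on the statistic.* Start the process from any $(j,h)$, and relabel time so that $j=0$. Let $\sigma=\sigma_0\wedge T$ and $W_t=\sum_{k\le t}\langle a_k,M_{k-1}\rangle$. We claim that, with probability at least $0.95$,
$$S^{\mathcal L}_{0,\sigma}\ge\tfrac12\|A_\sigma\|^2+W_\sigma-\rho^2/8. \tag{2}$$
With $\zeta_k=e_{Y_k}-p$ we have $z_k=a_k+\xi_k-\zeta_k$. Consequently
$$S^{\mathcal L}_{0,\sigma}=\tfrac12\|A_\sigma\|^2-\tfrac12\sum_{k\le\sigma}\|a_k\|^2+W_\sigma-\underbrace{\sum_{i<\sigma}\langle\zeta_i,A_\sigma-A_i\rangle}_{E_1}+\underbrace{\sum_{k\le\sigma}\langle\xi_k-\zeta_k,Z_{k-1}\rangle}_{E_2}.$$
The second term is at least $-\Gamma$. The reference feed is independent of the platform, so $\mathbb EE_1^2\le9Tb\rho^2\le9\Gamma\rho^2$.

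The term $E_2$ is a stopped martingale, so $\mathbb EE_2^2\le\mathbb E\sum_{k\le\sigma}\langle q_k+p,Z_{k-1}^2\rangle$. Given the platform's path, the mean of $Z_{k-1}(x)^2$ is at most $2A_{k-1}(x)^2+2M_{k-1}(x)^2+Tb$. Also $\mathbb E\|M_k\|^2\le T$. Thus
$$\mathbb EE_2^2\le4\Gamma\rho^2+4T^2b+2V,\qquad V\triangleq\mathbb E\sum_{k\le\sigma}\langle q_k,M_{k-1}^2\rangle .$$

To bound $V$, put $N_t=\sum_{k\le t}e_{X_k}$ and $\bar N_t=\sum_{k\le t}q_k$. Then $\|\bar N_\sigma\|\le\beta\triangleq T\sqrt b+2\rho$, and so $\sum_{k\le\sigma}\langle q_k,\bar N_{k-1}\rangle\le\beta^2/2$. Coordinatewise,
$$M_t^2\le N_t+\bar N_t+O_t,\qquad O_t\triangleq2\sum_{k\le t}M_{k-1}\xi_k .$$
Doob's inequality gives $\sum_x\mathbb E\max_{t\le\sigma}O_t(x)^2\le16V$. By Cauchy–Schwarz, $O$ contributes at most $4\beta\sqrt V$ to $V$.

For each $k$, the function $\mathbf 1\{k\le\sigma\}q_k/v$ takes at most $2^s+1$ values. Applying Lemma 7 to it and summing over $k$ gives $\mathbb E\sum_{k\le\sigma}\langle q_k,N_{k-1}\rangle\le\beta^2+2\Gamma$. Hence
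$$V\le\tfrac32\beta^2+2\Gamma+4\beta\sqrt V,$$
and so $V\le C(\beta^2+\Gamma)$. Altogether $\mathbb EE_1^2+\mathbb EE_2^2\le C\rho^4/C_0$. Chebyshev's inequality proves (2).

*Step 2: backward induction.* Call $(j,h)$ *exposed* if
$$\mathbb P_{j,h}\big(\sigma_j\le T,\ S^{\mathcal L}_{j,\sigma_j}>\theta\big)\ge1/4.$$
Let $\chi_j$ be the first $t\in[j,T]$ at which $(t,H_t)$ is exposed, or $\infty$ if there is none. We claim that, for every $(j,h)$,
$$\mathbb P_{j,h}(\sigma_j\le\chi_j\wedge T)\le1/2. \tag{3}$$
This is trivial if $j=T$ or if $(j,h)$ is exposed. Assume it for all later times, and let $(j,h)$ be unexposed.

Put $\tilde a_k=a_k\mathbf 1\{k\le\chi_j\}$ for $k>j$. Add one bit of memory that records whether an exposed state has occurred. Then $\tilde a_k$ is a function of $k$ and the preceding memory state.

We check the hypothesis of Lemma 3 at a time $t\in[j,T)$. If $\chi_j\le t$, then $\sum_{k>t}\tilde a_k=0$. Otherwise, set $t_0=t+1$ and $t_{i+1}=\sigma_{t_i}$, and let $G$ count the $i\ge1$ with $t_i\le\chi_j\wedge T$. The induction hypothesis and the strong Markov property give $\mathbb P(G\ge i\mid\mathcal F_t)\le2^{-i}$. Since $\|\sum_{k>t}\tilde a_k\|\le2\rho(1+G)$, the hypothesis holds with $R=24\rho^2$.

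For large $C_0$, Lemma 3 therefore bounds the analogue of $|W_t|$ for $\tilde a$ by $\rho^2/8$ at all times, with probability at least $0.95$. On the event in (3), $\tilde a$ and $a$ agree up to time $\sigma_j$. Outside a set of probability $0.1$, (2) then gives $S^{\mathcal L}_{j,\sigma_j}\ge\rho^2/4>\theta$. Since $(j,h)$ is unexposed, the event in (3) has probability at most $0.35$. This completes the induction.

*Step 3: repetition.* Divide time into consecutive rounds. A round that starts at $j$ ends at $\sigma_j$ if $\sigma_j\le\chi_j$, and at $\sigma_{\chi_j}$ otherwise. During a round, $A$ stays within $3\rho$ of its initial value.

Call a round *quiet* if it ends by time $T$ and $S^{\mathcal L}\le\theta$ on all its subintervals. Let $\pi\le1/2$ be the probability in (3). Given the past, the round is quiet with probability at most $\pi+\frac34(1-\pi)\le\frac78$. The event in the lemma forces the first $J$ rounds to be quiet. ∎

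#### 4.1.2 The upper bound

After tagging, $\|p\|_\infty\le1/n$, so completeness follows from Lemma 8.

All contents are $v$-light with $v=\kappa/n$. Apply Lemma 9 with $\theta=\tau$ and $J=8u$. Since $T\ge\sqrt n$, we have $\rho^2\le Cu^2T(\sqrt n+\kappa s)/n$. Write $D_t(\ell)=\langle\ell,A_t\rangle+\langle\ell,M_t\rangle$. Use $\|\ell\|\le\sqrt{2n}$ for the first term and Azuma's inequality for the second. With probability at least $1-\delta$, at all times before NO is returned,
$$|D_t(\ell)|\le24u\rho\sqrt{2n}+C\sqrt{uT}\le Cu^2\sqrt{T(\sqrt n+\kappa s)}\le\varepsilon T.\qquad∎$$

#### 4.1.3 The lower bound

*Case 1: $T\le c_0\sqrt n/\varepsilon^2$.* Discarding one content if necessary, assume that $n$ is even, and let $p$ be uniform. Choose independent random signs $y_{2i}=-y_{2i-1}$, and let the feed be i.i.d. with law $(1+2\varepsilon y_x)/n$. This is a $(2,s)$-filter.

For a small absolute $c_0$, the mixture of these feeds is within total variation $0.01$ of the honest feed [Pan08]. With $\ell=y$, the deflection is a sum of $T$ independent signs with mean $2\varepsilon$ each. It is at least its mean with probability at least $1/4$. Every complete audit thus has $\mathbb P(\text{YES},D_T>\varepsilon T)\ge0.14$ on average over $y$, so it is not sound.

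*Case 2: $T>c_0\sqrt n/\varepsilon^2$.* If the constant $c$ in the theorem is small, then $T\le2cr/\varepsilon^2$, and $r$, $T$ and $s$ all exceed any given constant. Set
$$k=\min\{\lfloor\kappa\rfloor,\lfloor n/3\rfloor\},\qquad L=\big\lfloor\min\{s/4,\ n/(3k),\ T\}\big\rfloor,\qquad n'=3kL .$$
Then $k\ge2$ and $c_1\min\{r,T\}\le n'\le n$ for an absolute $c_1>0$. Let $p$ be uniform on $[n']$.

The platform's key consists of $B=\lfloor T/L\rfloor$ independent uniform subsets $\mathcal S_1,\dots,\mathcal S_B$ of $[n']$, each of size $4L$. During the $i$th block of $L$ steps, it remembers the set $\mathcal U\subseteq\mathcal S_i$ of contents shown in that block. It shows each element of $\mathcal U$ with probability $1/n'$, and otherwise shows a uniform element of $\mathcal S_i\setminus\mathcal U$. After the last block it is honest. It uses $4L\le s$ bits, and $q_t\le1/(3L)\le\kappa/n'$, so it is a $(\kappa,s)$-filter.

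Given the feed so far, $\mathcal S_i$ is a uniform superset of $\mathcal U$. A new content is therefore uniform on $[n']\setminus\mathcal U$. Averaged over the key, the feed is exactly i.i.d. with law $p$, and it receives YES with probability at least $0.9$.

Let $K_x$ count the sets containing $x$. It is binomial with parameters $B$ and $\beta=4/(3k)\le2/3$, and its variance $V$ is at least $2T/(3n')$. Take $\ell(x)=\operatorname{sign}(K_x-B\beta)$. Given the key, each content in block $i$ is uniform on $\mathcal S_i$. Hence
$$\mathbb E[D_T(\ell)\mid\text{key}]=\tfrac14\sum_{x\le n'}|K_x-B\beta| .$$
The fourth central moment of $K_x$ is at most $V+3V^2$. Hölder's inequality gives $\mathbb E|K_x-B\beta|\ge\frac12\min\{V,\sqrt V\}$. Therefore $\mathbb ED_T(\ell)\ge c_2\min\{T,\sqrt{rT}\}$ for an absolute $c_2>0$.

It remains to bound the variance. Given the key, two contents in one block coincide with probability $1/n'\le1/(4L)$, and otherwise form a uniform pair of distinct elements of $\mathcal S_i$. Their values under $\ell$ are thus nonpositively correlated, and the conditional variance of $D_T(\ell)$ is at most $T$.

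Exchanging one element of one $\mathcal S_i$ changes the conditional mean by at most $1/2$. Revealing the at most $4T$ elements one at a time shows that this mean has variance at most $T$.

By Chebyshev's inequality, with probability at least $1/2$,
$$D_T(\ell)\ge\tfrac{c_2}2\min\{T,\sqrt{rT}\}>\varepsilon T.$$
Some key therefore has $\mathbb P(\text{YES},D_T>\varepsilon T)\ge0.4$. ∎

### 4.2 Proof of Theorem 5

#### 4.2.1 The upper bound

By Chernoff's bound, with probability at least $1-\delta/4$, every $x$ with $m_0p(x)\ge16\Lambda$ has $\omega_x\ge m_0p(x)/2$. Condition on such weights. After tagging, $\|p\|_\infty\le b$, and Lemma 8 gives completeness.

Since $T\ge T^\star\ge r$, we have $\kappa s\le m_0$. Put
$$\Xi=T\sqrt{\kappa s/m_0},\qquad v=b\sqrt{\kappa m_0/s}\ge b,\qquad\mathcal B=\{x:\kappa\nu(x)>v\}.$$
The complement $\mathcal L$ of $\mathcal B$ is $v$-light, and $\Gamma=16\Lambda\Xi$. Since $|\mathcal B|\le\kappa/v$, we have $Tb|\mathcal B|\le\Xi$. With probability at least $1-\delta/4$, at most $2\Xi+u$ of the $Y_t$ lie in $\mathcal B$.

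Suppose that in some interval a content occurs $f$ times in the feed and $g$ times in the reference. Its contribution to the statistic is at least $\frac12((f-g)^2-f-g)\ge-g$. So, until NO is returned,
$$S^{\mathcal L}_{j,t}\le\theta\triangleq\tau+2\Xi+u,\qquad\sum_{x\in\mathcal B}Z_t(x)^2\le|\mathcal B|\tau_\infty^2\le C\Lambda\Xi .$$

Apply Lemma 9 with this $\theta$ and $J=8u$. Here $\rho^2\le C\Lambda^2\Xi$. Write $\ell_{\mathcal L}$ and $\ell_{\mathcal B}$ for the restrictions of $\ell$. Then
$$D_t(\ell)=\langle\ell_{\mathcal L},A_t\rangle+\langle\ell_{\mathcal B},Z_t\rangle+\Big(\langle\ell_{\mathcal L},M_t\rangle+\sum_{k\le t}\langle\ell_{\mathcal B},e_{Y_k}-p\rangle\Big).$$
The bracket is a martingale with bounded increments. With probability at least $1-\delta$, at all times before NO is returned,
$$|D_t(\ell)|\le C\Lambda^2\sqrt{n\Xi}+C\sqrt{uT}\le C\Lambda^2\sqrt{n\Xi}.$$
This is at most $\varepsilon T$ when $T\sqrt{m_0}\ge C\Lambda^4n\sqrt r/\varepsilon^2$, which follows from $T\ge C\Lambda^4T^\star$. ∎

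#### 4.2.2 The lower bound

The platform will bias most contents independently. It schedules a few others in advance, so as to repair the statistics of the feed.

By Theorem 4(b), we may assume $T\ge c_0(\sqrt n+r)/\varepsilon^2$. Taking $c$ small, we may then assume that $r\le T$ and that $n$ and $\varepsilon^2T$ exceed any given constant. Put
$$\alpha=16\varepsilon,\qquad\mu=8T/n,\qquad\gamma=C_2\alpha^2\Lambda^6\mu\min\{\mu,1\},$$
where $C_2$ is a large absolute constant, and let $k=200\gamma n$ and $m=3k\max\{\mu,1\}$.

The hypothesis on $T$ gives $\varepsilon^4T^2\min\{T,n\}/n^2\le4c^2\Lambda^{-14}r$. Substituting, and using $r\le\min\{n,T\}$, we obtain
$$\frac{km}T\le\frac{c'r}{\Lambda^2},\qquad n^{-2}\le\gamma\le\frac mT\le\frac{c'}\Lambda, \tag{4}$$
where $c'$ tends to $0$ with $c$.

*Step 1: a Poisson approximation.* We use moment matching, in the manner of [WY19]. Let $\Pi_\lambda$ be the Poisson law with mean $\lambda$, and put
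$$\psi=\tfrac12\big(\Pi_{\mu(1+\alpha)}+\Pi_{\mu(1-\alpha)}\big)-\Pi_\mu .$$
We construct a signed measure $w$ on $(0,\max\{\mu,1\}]$, with total variation norm $\|w\|\in[1,2]$, and a set $G$ of nonnegative integers, such that:

1. $\|\Pi_\mu-\int\Pi_\lambda\,w(d\lambda)\|_1\le(nT)^{-4}$;
2. for $\lambda$ in the support of $w$, we have $|\psi|\le\gamma\Pi_\lambda$ on $G$, and both $|\psi|$ and $\Pi_\lambda$ have mass at most $(nT)^{-4}$ outside $G$.

Let $d=\lceil C\Lambda\rceil$ and $\lambda_0=1/(4d^2)$. By Taylor's theorem,
$$|\psi(a)|\le\tfrac12\alpha^2\mu^2\max_{|\lambda'-\mu|\le\alpha\mu}|\partial_{\lambda'}^2\Pi_{\lambda'}(a)| .$$

Suppose first that $\mu\le\lambda_0/4$. A polynomial $f$ of degree at most $d$ satisfies Markov's inequality $\max_{[0,1]}|f'|\le2d^2\max_{[0,1]}|f|$. Hence $|f(\mu)|\le2\max_{[\lambda_0,1]}|f|$. By the Hahn–Banach and Riesz theorems, there is a $w$ on $[\lambda_0,1]$ with $\|w\|\le2$ and $\int f\,dw=f(\mu)$ for all such $f$.

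Expanding $\Pi_\lambda$ in powers of $\lambda$ bounds the distance in item 1 by $3\sum_{i>d}2^i/i!\le(nT)^{-4}$. For $\lambda\in[\lambda_0,1]$ and $\lambda'\le2\mu\le\lambda/2$,
$$|\partial^2_{\lambda'}\Pi_{\lambda'}(a)|=|\Pi_{\lambda'}(a-2)-2\Pi_{\lambda'}(a-1)+\Pi_{\lambda'}(a)|\le C(1+a^2)2^{-a}\lambda_0^{-2}\,\Pi_\lambda(a).$$
So item 2 holds with $G$ equal to all nonnegative integers.

Suppose next that $\mu>\lambda_0/4$. Let $w$ be the unit mass at $\mu$, and let $G=\{a:|a-\mu|\le C_1\sqrt\mu\Lambda^2\}$. By (4), $C_1\alpha\sqrt\mu\Lambda^2\le1/2$. For large $C_1$, Poisson tail bounds give the claim about the mass outside $G$. For $a\in G$ and $|\lambda'-\mu|\le\alpha\mu$, we have $\Pi_{\lambda'}(a)\le e^{\alpha|a-\mu|}\Pi_\mu(a)\le2\Pi_\mu(a)$. Therefore
$$|\partial^2_{\lambda'}\Pi_{\lambda'}(a)|=\Pi_{\lambda'}(a)\frac{|(a-\lambda')^2-a|}{\lambda'^2}\le\frac{C\Lambda^4}\mu\,\Pi_\mu(a).$$
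Since $\min\{\mu,1\}\ge\lambda_0/4$, item 2 holds for large $C_2$.

*Step 2: two indistinguishable experiments.* Define $\eta$ by $\eta/(1-\eta)=\gamma\|w\|$. Independently, declare each content $x$ *ordinary* with probability $1-\eta$ and *scheduled* otherwise. An ordinary content has rate $\lambda_x=\mu$. A scheduled content has a rate drawn from $|w|/\|w\|$.

Let $p$ be proportional to the rates. In both experiments, the reference count of $x$ has law $\Pi_{\lambda_x}$. Given the types and rates, the feed count is drawn independently as follows.

- In the *honest* experiment it has law $\Pi_{\lambda_x}$.
- In the *evasive* experiment, an ordinary content receives a random sign $y_x$ and a count with law $\Pi_{\mu(1+\alpha y_x)}$. A scheduled content of rate $\lambda$ receives a count with law $\Theta_\lambda$ proportional to $(\Pi_\lambda-\operatorname{sgn}(\lambda)\psi/\gamma)\mathbf 1_G$, where $\operatorname{sgn}=dw/d|w|$.

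By item 2 and (4), $\Theta_\lambda$ is a probability law and $\Theta_\lambda\le3\Pi_\lambda$. Its $\ell_1$ distance from $\Pi_\lambda-\operatorname{sgn}(\lambda)\psi/\gamma$ is $O((nT)^{-2})$. Up to this error, the laws of one content's pair of counts in the two experiments differ by
$$(1-\eta)\,\psi\otimes\Big(\Pi_\mu-\int\Pi_\lambda\,w(d\lambda)\Big).$$
By item 1, the two tables of counts are within total variation $O(1/n)$.

Arrange the feed items in a uniformly random order, and likewise the reference items. In both experiments, both lists have length at least $4T$ with probability $1-o(1)$. Let
$$L=\big\lfloor\min\{T,\ sT/(8m)\}\big\rfloor\ge1.$$
Cut the beginning of the feed list into $\lceil T/L\rceil$ segments of length $2L$. Give the auditor the first halves of the segments, truncated to $T$ items in total, and the first $2T$ reference items.

In the honest experiment, given the rates and the list lengths, all these items are i.i.d. with law $p$. A complete audit therefore returns YES with probability at least $0.9-o(1)$ in both experiments.

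*Step 3: the evasive feed comes from a $(\kappa,s)$-platform.* Condition on the types, rates, signs and list lengths, on the counts $m_x$ of the scheduled contents, and on which scheduled items lie in each segment. With probability at least $0.97$, all of the following hold.

- There are at most $k$ scheduled contents, and $\sum_xm_x\le m$.
- Each segment contains at most $s$ scheduled items.
- Each segment contains at most $C(\Lambda+m_xL/T)$ copies of each scheduled content $x$.
- The average sign $\bar y$ of the ordinary contents satisfies $|\bar y|\le1/2$.

The first item follows from Markov's inequality and the last from Hoeffding's. The other two follow from a union bound and the hypergeometric tail bound $\mathbb P(Z\ge t)\le(e\,\mathbb EZ/t)^t$. For the second item, the mean is at most $s/16$, and $s\ge\log_2(nT)$.

Under this conditioning, the ordinary items are i.i.d. with law $\bar q(x)\propto1+\alpha y_x$. The scheduled items of each segment occupy uniformly random positions in it. The feed can therefore be generated online. At position $i\le L$ of a segment, show each of its remaining scheduled items with probability $1/(2L-i+1)\le1/L$, and otherwise draw from $\bar q$.

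This takes one bit per scheduled item of the current segment, hence at most $s$ bits. By (4),
$$\sum_x\max_{t,h}q_t(x)\le1+C\Big(\frac{k\Lambda}L+\frac mT\Big)\le1+C\Lambda\Big(\frac mT+\frac{km}{sT}\Big)\le\kappa .$$
Normalizing the function $\max_{t,h}q_t$ gives the required law $\nu$.

*Step 4: the deflection.* Put $\ell(x)=(y_x-\bar y)/2$ on ordinary contents and $\ell=0$ elsewhere. Then $\langle p,\ell\rangle=0$, and
$$\langle\bar q,\ell\rangle=\frac{\alpha(1-\bar y^2)}{2(1+\alpha\bar y)}\ge4\varepsilon .$$
At least $T-m\ge T/2$ of the displayed items are ordinary. Since $\varepsilon^2T$ is large, $D_T(\ell)>\varepsilon T$ with conditional probability at least $0.99$.

Thus, with probability at least $0.8$, the conditioning yields a $(\kappa,s)$-platform, the output is YES, and $D_T(\ell)>\varepsilon T$. Under the conditioning, the reference samples are i.i.d. with law $p$ and independent of the feed. Soundness therefore fails for some $p$, some platform and some $\ell$. ∎

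### 4.3 Proof of Theorem 6

Continue the filtered feed after time $T$ according to $\mathsf P$, so that every state is visited infinitely often. Fix a state $i$ and consider the sequence of its successors. If a visit to $i$ occurs at time $t$, regard $(t\wedge T,H_{t\wedge T})$ as the memory before the corresponding successor. It takes at most $2^{2s}$ values.

By the strong Markov property, each block of successors is, given its initial memory, a $(\kappa+1,2s)$-platform with
$$\nu=\frac{\kappa\mathsf Q(i,\cdot)+\mathsf P(i,\cdot)}{\kappa+1}.$$
The reference successors of $i$ are i.i.d. with law $\mathsf P(i,\cdot)$, and so are the successors in an honest feed.

Apply Theorem 5(a) with $\ell(i,\cdot)$ to the first $\lceil T/m\rceil$ blocks of every state. There are at most $nT$ such blocks, so a union bound costs at most $\delta$. Property (1) covers the incomplete blocks. Unless NO is returned, each of the $\lceil T_i/m\rceil$ observed blocks of state $i$ contributes at most $\varepsilon m$ in absolute value. ∎

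### 4.4 Proof of Lemma 3

We need a martingale version of the theorem of Hsu and Robbins [HR47], in which one also sums over the starting point.

**Lemma 10.** *Let $d_1,\dots,d_T$ be real martingale differences, and let $\lambda>0$. Then*
$$\mathbb E\,\#\Big\{(j,t):1\le j\le t\le T,\ \ |d_j+\dots+d_t|>\lambda(t-j+1)\Big\}\le\frac C{\lambda^2}\sum_t\mathbb Ed_t^2 .$$

*Proof.* By scaling, take $\lambda=8$. Put $d_t=0$ for $t>T$. For a dyadic interval $I$ of integers, let $m_I$ be the largest modulus of a sum over an initial segment of $I$, and let $s_I^2=\sum_{t\in I}d_t^2$.

An interval with length in $(2^{l-1},2^l]$ meets at most two dyadic intervals of length $2^l$. If it is counted, then one of these has $m_I>|I|$. Each $I$ is charged at most $2|I|^2$ times. So the count is at most $2\sum_I|I|^2\mathbf 1\{m_I>|I|\}$.

Let $\Phi(x)=x^4$ on $[0,1]$ and $\Phi(x)=4x-3$ for $x>1$. This function is convex and increasing, vanishes at $0$, and satisfies $\Phi(2x)\le16\Phi(x)$. For such functions, the Burkholder–Davis–Gundy inequality [BDG72] gives
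$$\mathbb P(m_I>|I|)\le\mathbb E\Phi(m_I/|I|)\le C\,\mathbb E\Phi(s_I/|I|).$$

Fix $\beta>0$. The maximal dyadic intervals $J$ with $s_J>\beta|J|$ are disjoint, and each satisfies $\sum_{I\subseteq J}|I|^2\le2|J|^2\le2s_J^2/\beta^2$. Consequently
$$\sum_I|I|^2\Phi(s_I/|I|)=\int_0^\infty\Phi'(\beta)\sum_{I:\,s_I>\beta|I|}|I|^2\,d\beta\le2\sum_td_t^2\int_0^\infty\frac{\Phi'(\beta)}{\beta^2}\,d\beta=12\sum_td_t^2 .\qquad∎$$

We now prove Lemma 3. Define
$$B_t=\sum_{k>t}a_k,\qquad g_t=\mathbb E[B_t\mid\mathcal F_t],\qquad\Delta_t=g_t-g_{t-1}+a_t .$$
The vector $g_t$ is a function of $(t,H_t)$. It satisfies $\|g_t\|^2\le R$ and $\|g_t\|_\infty\le v(T-t)$. The $\Delta_t$ are the martingale differences of $B_0$, so $Q\triangleq\sum_t\mathbb E\|\Delta_t\|^2\le R$. Summation by parts gives
$$\sum_{k\le t}\langle a_k,M_{k-1}\rangle=-\langle g_t,M_t\rangle+\sum_{k\le t}\big(\langle g_k-\Delta_k,\xi_k\rangle-\langle\Delta_k,q_k\rangle\big)+\sum_{k\le t}\Delta_k(X_k)+\sum_{k\le t}\langle\Delta_k,M_{k-1}\rangle . \tag{5}$$
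It suffices to bound each of the four terms by $C(\sqrt{R\Gamma}+\Gamma)$, uniformly in $t$, with probability at least $0.99$.

*Step 1: the first two terms.* Fix $t$ and a possible value $g$ of $g_t$. The martingale $\langle g,M_k\rangle$ has increments at most $2Tv$ and predictable variation at most $TvR$. Freedman's inequality and a union bound over at most $T2^s\le4^s$ choices bound the first term.

The vector $g_k-\Delta_k=\mathbb E[g_k\mid\mathcal F_{k-1}]$ is predictable and has squared norm at most $R$. So the second term is a martingale with second moment at most $2TvR+2vQ\le4R\Gamma$, and Doob's inequality applies.

*Step 2: the third term.* We show that, for every $K\ge2$,
$$\sum_j\mathbb E|\Delta_j(X_j)|\le C(K\Gamma+Q/K). \tag{6}$$
The choice $K=2+\sqrt{R/\Gamma}$ and Markov's inequality then suffice. The idea is that a large change in the expected future exposure of a content takes a long time to realize, and must be remembered in the meantime.

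Fix $j$. For $j\le t\le T$ put
$$y_t=g_t(X_j)-g_{j-1}(X_j),\qquad\phi_t=\big(|y_t|-Kv(t-j+1)\big)_+ .$$
Then $\phi_T=0$ and $|\mathbb E[y_{t+1}\mid\mathcal F_t]-y_t|\le v$. By Jensen's inequality,
$$\mathbb E[\phi_{t+1}\mid\mathcal F_t]\ge\phi_t-(K+1)v\,\mathbf 1\{\phi_t>0\}.$$
Sum this over $t$, and use $|\Delta_j(X_j)|\le\phi_j+(K+1)v$. We obtain
$$\mathbb E|\Delta_j(X_j)|\le(K+1)v\Big(1+\sum_{t=j}^T\mathbb E\,w_{j,t}(X_j)\Big),$$
where $w_{j,t}(x)=\mathbf 1\{|g_t(x)-g_{j-1}(x)|>Kv(t-j+1)\}$.

For each value of $H_t$, the function $w_{j,t}$ is $\mathcal F_{j-1}$-measurable. Lemma 7 with $I=H_t$ therefore gives
$$\sum_{j\le t}\mathbb E\,w_{j,t}(X_j)\le s+2v\sum_{x\in\mathcal L}\sum_{j\le t}\mathbb E\,w_{j,t}(x).$$
If $w_{j,t}(x)=1$, then $|\Delta_j(x)+\dots+\Delta_t(x)|>(K-1)v(t-j+1)$. Applying Lemma 10 to each coordinate, we conclude that
$$\sum_j\mathbb E|\Delta_j(X_j)|\le(K+1)v\Big(T+Ts+\frac{CQ}{(K-1)^2v}\Big).$$
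This proves (6).

*Step 3: a second moment bound.* We claim that
$$\sum_j\mathbb E\,B_j(X_j)^2\le CTv(R+\Gamma). \tag{7}$$
Suppose that $y=|B_j(x)|\ge2v$. There are at least $y/(4v)$ times $t\in(j,j+y/(2v)]$. Each of them satisfies $t\le T$ and $|B_t(x)|\ge y/2\ge v(t-j)$. Hence, in all cases,
$$B_j(x)^2\le4v^2+8v\sum_{t>j}f_{j,t}(x),\qquad f_{j,t}(x)\triangleq|B_t(x)|\,\mathbf 1\{|B_t(x)|\ge v(t-j)\}.$$
Here $0\le f_{j,t}\le Tv$ and $\sum_{j<t}f_{j,t}(x)\le B_t(x)^2/v$.

Given $H_t$, the vector $B_t$ is independent of $\mathcal F_t$. We may thus apply Lemma 7 to the functions $\mathbb E[f_{j,t}\mid H_t]/(Tv)$, which gives
$$\sum_{j<t}\mathbb Ef_{j,t}(X_j)\le2\,\mathbb E\|B_t\|^2+Tvs\le2R+\Gamma .$$
Summing over $t$ proves (7).

*Step 4: the fourth term.* We use a standard self-normalization argument. For a fixed nonzero $w\in\mathbb R^{\mathcal L}$, put
$$V_t(w)=\sum_{j\le t}w(X_j)^2+Tv\|w\|^2 .$$
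The inequality $e^{x-x^2}\le1+x+x^2$ holds for all real $x$. It implies that, for every real $\lambda$,
$$\mathbb E\exp\big(\lambda\langle w,M_t\rangle-\lambda^2V_t(w)\big)\le1 .$$
The variable $V_t(w)$ lies between $Tv\|w\|^2$ and $T(1+v)\|w\|^2$. This range is covered by at most $s+2$ intervals of the form $[y/2,y]$. Taking $\lambda=\pm\sqrt{x/y}$ on each of them gives
$$\mathbb P\big(\langle w,M_t\rangle^2>8xV_t(w)\big)\le2(s+2)e^{-x}.$$

The vector $\Delta_k$ has at most $4^s$ possible values. Let $\mathcal G_k\in\mathcal F_{k-1}$ be the event that $\langle w,M_{k-1}\rangle^2\le CsV_{k-1}(w)$ for all these values $w$. For large $C$, all the events $\mathcal G_k$ hold together with probability at least $0.995$. In that case the fourth term of (5) equals the martingale
$$U_t=\sum_{k\le t}\mathbf 1_{\mathcal G_k}\langle\Delta_k,M_{k-1}\rangle.$$

Orthogonality of martingale differences, conditionally on $\mathcal F_j$, gives $\sum_{k>j}\mathbb E\Delta_k(X_j)^2\le\mathbb EB_j(X_j)^2$. By (7),
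$$\mathbb EU_T^2\le Cs\Big(\sum_j\sum_{k>j}\mathbb E\Delta_k(X_j)^2+TvQ\Big)\le C\Gamma(R+\Gamma).$$
Doob's inequality completes the proof. ∎

## 5 Conclusion and Future Research

We determined the feed length needed to audit a platform that knows the audit and tries to evade it. The answer depends on the platform through the product of its number of candidates and its memory. A limit on retained user history, usually justified by privacy, thus also makes short audits possible. Such a limit has to be verified by other means, because the attack of Subsection 4.1.3 leaves no trace in the law of the feed.

Several questions remain. Theorem 5 leaves a polylogarithmic gap. We have not optimized the dependence on $\delta$, and we do not prove that the horizon in Theorem 6 is optimal. Our audits are only required to accept feeds that follow the reference exactly, and the price of a positive tolerance, as in [HR22], is open for evasive platforms. It would also be interesting to treat counterfactual audits, in which the platform controls both of the feeds being compared.

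## References

[AGL10] N. Alon, O. Gurel-Gurevich and E. Lubetzky. Choice-memory tradeoff in allocations. *Ann. Appl. Probab.* 20(4):1470–1511, 2010.

[BD26] F. A. D. Burnat and B. I. Davidson. Gaming the metric, not the harm: Certifying safety audits against strategic platform manipulation. arXiv:2605.06324, 2026.

[BDG72] D. L. Burkholder, B. J. Davis and R. F. Gundy. Integral inequalities for convex functions of operators on martingales. *Proc. Sixth Berkeley Symp.*, vol. 2, 1972.

[BM12] I. Benjamini and Y. Makarychev. Balanced allocation: Memory performance tradeoffs. *Ann. Appl. Probab.* 22:1642–1649, 2012.

[Bon70] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20(2), 1970.

[CDL21] S. O. Chan, Q. Ding and S. H. Li. Learning and testing irreducible Markov chains via the $k$-cover time. *ALT*, 2021.

[CDVV14] S. O. Chan, I. Diakonikolas, P. Valiant and G. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

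[CMS23] S. H. Cen, A. Madry and D. Shah. A user-driven framework for regulating and auditing social media. arXiv:2304.10525, 2023.

[CS21] S. H. Cen and D. Shah. Regulating algorithmic filtering on social media. *NeurIPS*, 2021.

[DDG18] C. Daskalakis, N. Dikkala and N. Gravin. Testing symmetric Markov chains from a single trajectory. *COLT*, 2018.

[DGKPP21] I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles and E. Price. Optimal testing of discrete distributions with high probability. *STOC*, 2021.

[DGKR19] I. Diakonikolas, T. Gouleakis, D. M. Kane and S. Rao. Communication and memory efficient testing of discrete distributions. *COLT*, 2019.

[DK16] I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

[Fre75] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3(1), 1975.

[GPSV23] S. Garg, C. Pabbaraju, K. Shiragur and G. Valiant. Testing with non-identically distributed samples. arXiv:2311.11194, 2023.

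[HR47] P. L. Hsu and H. Robbins. Complete convergence and the law of large numbers. *Proc. Natl. Acad. Sci.* 33(2), 1947.

[HR22] W. Huleihel and Y. Refael. Mathematical framework for online social media auditing. arXiv:2209.05550, 2022.

[KRVZ11] J. Kamp, A. Rao, S. Vadhan and D. Zuckerman. Deterministic extractors for small-space sources. *J. Comput. Syst. Sci.* 77(1), 2011.

[MP26] M. A. Managoli and V. M. Prabhakaran. Memory constrained adversarial hypothesis testing. arXiv:2605.12063, 2026.

[Pan08] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory* 54(10), 2008.

[WY19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47(2), 2019.
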